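# Minimizing the expected shortfall of a smooth simulation model at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a simulation model with outcome $m(\theta,X)$, where $X$ takes values in $[0,1]^d$. The bounded function $m$ is convex in a design parameter $\theta$ from a convex body in $\mathbb R^D$ and Hölder smooth of order $p>0$ in its second argument. The expected shortfall of level $\alpha$ of the outcome is to be minimized from $n$ evaluations of $m$ and a subgradient, while copies of $X$ are free. Suppose that the outcomes have densities bounded by a sufficiently large constant $B$, and that $n$ exceeds a polynomial in $D$, $B$ and $1/(1-\alpha)$. We show that the minimax excess risk is then of exact order $\sqrt D\cdot n^{-1/2-p/d}$, with constants that do not depend on $D$, $\alpha$, $B$ or the convex body. Neither differentiability nor strong convexity in $\theta$ is assumed.

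*AMS classification:* Primary 62G05; secondary 65C05, 90C15.

*Key words and phrases:* Expected shortfall, simulation model, surrogate model, importance sampling, convex optimization, minimax rate of convergence.

## 1 Introduction

Let $X$ be a $[0,1]^d$-valued random variable with distribution $\mu$, let $\Theta\subset\mathbb R^D$ be a convex body, and let $Y_\theta=m(\theta,X)$ be the outcome of a simulated system with design $\theta\in\Theta$. For $\alpha\in[0,1)$, the expected shortfall of $Y_\theta$ is the average of its quantiles $q_{\theta,\beta}$ above the level $\alpha$:

$$R(\theta)=\frac1{1-\alpha}\int_\alpha^1 q_{\theta,\beta}\,d\beta=\min_{z\in\mathbb R}\Big\{z+\frac{1}{1-\alpha}\,\mathbf E(Y_\theta-z)_+\Big\} \tag{1}$$

(Rockafellar and Uryasev (2000)). For $\alpha=0$ this is the mean, and for $\alpha>0$ the minimum is attained at the $\alpha$-quantile. We assume that $m$ is bounded and convex in $\theta$. We look for a design $\hat\theta_n$, computed from $n$ evaluations of $m$ and a subgradient, whose excess risk $R(\hat\theta_n)-\min_\Theta R$ is small.

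The simplest approach applies a Robbins-Monro procedure to $(\theta,z)$, driven by independent copies of $X$. Methods that see only such random subgradients cannot in general have an error of smaller order than $\sqrt{D/n}$, already for $\alpha=0$ (Nemirovski and Yudin (1983), Agarwal et al. (2012)).

In a simulation model, however, the input can be chosen, and $m$ is often smooth in it. Kohler, Krzyżak and Walk (2014) used this for a fixed design, that is, for the minimization over $z$ in (1). They combined the Robbins-Monro procedure with a surrogate of $m$ and importance sampling. For smoothness $p\le d$ they estimated the quantile at the rate $n^{-1/2-p/(2d)}$, up to a logarithmic factor. Since tail risks are computed in order to choose between designs, it is natural to ask how much can be gained when $\theta$ is optimized as well.

There are two obstacles. First, the integrand in (1) has a kink along a surface that moves with $(\theta,z)$. So it does not inherit high smoothness from $m$, and correcting it by a surrogate destroys convexity. Second, a cutting plane method takes about $D$ steps. If it integrates anew in each step, it has only $n/D$ evaluations per step, which corresponds to the accuracy $(D/n)^{1/2+p/d}$.

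We show that the minimax excess risk is of exact order

$$\sqrt D\cdot n^{-1/2-p/d}$$

for every $p>0$ and every convex body $\Theta$. Here the densities of the outcomes are bounded by a sufficiently large $B$, and $n$ exceeds a polynomial in $D$, $B$ and $1/(1-\alpha)$. There is no logarithmic factor, and the constants do not depend on $\alpha$. Hence a sufficiently small excess risk $\epsilon$ costs of order $(D/\epsilon^2)^{d/(d+2p)}$ evaluations, which is sublinear in the number of design parameters. For the mean, the upper bound needs no density.

The idea is as follows. Near its minimum the risk is almost constant. By convexity, this forces $m(\cdot,x)$ to be almost affine there for most inputs $x$ that contribute to the risk, however irregular $m$ is in $\theta$. The nonlinear remainder can be integrated very accurately with few evaluations. Only one vector, an average subgradient at a single design, has to be computed with the full budget.

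The optimal rate $n^{-1/2-p/d}$ for a single integral is due to Bakhvalov (1959), whose bump functions we use in the lower bound. For a fixed design, surrogates and importance sampling are also studied by Kohler et al. (2018) and Kohler and Tent (2020). Importance sampling for the expected shortfall is used by Bardou, Frikha and Pagès (2009) and Asness et al. (2026). The closest results on optimization concern expectations of differentiable integrands. Martin and Nobile (2018) and Nobile, Raviola and Schaeffer (2025) beat the Monte Carlo rate for strongly convex problems with Lipschitz gradients, and the preprint [18] obtains the rate $n^{-1/2-1/d}$ by reusing gradients. We know of no earlier matching bounds for minimizing (1) in a smooth model, or of results giving the dependence on $D$.

Several of our tools are known. The downward shift of a surrogate comes from Kohler, Krzyżak and Walk (2014). Correcting a cheap objective by one accurate gradient is the idea behind one-step estimates and behind the method of Johnson and Zhang (2013). Lemma 1 adapts the derivative-free method of Nemirovski and Yudin (1983), in the shallow cut form of Grötschel, Lovász and Schrijver (1988), to relative errors. Lemma 2 is Carathéodory's theorem, as used in balanced sampling (Deville and Tillé (2004)).

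We write $t_+=\max\{t,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\|h\|_1=\int|h|\,d\mu$ for a function $h$. Let $k=\lceil p\rceil-1$. A function on $[0,1]^d$ is $(p,C)$-smooth if its partial derivatives of order $k$ exist and are Hölder continuous with exponent $p-k$ and constant $C$. The constants $c,c_1,c_2,\dots$ are positive and depend only on $p$, $d$ and $C$.

Section 2 contains the procedure and the results. The upper bound is proved in Section 3 and the lower bound in Section 4.

## 2 Main results

The upper bound holds for the more general risk

$$R(\theta)=\min_{z\in\mathbb R}\{z+\mathbf E\rho(Y_\theta-z)\}, \tag{2}$$

the optimized certainty equivalent of Ben-Tal and Teboulle (2007). We make the following assumptions, with some $L\ge1$.

**(A1)** The function $m:\Theta\times[0,1]^d\to[0,1]$ is continuous. It is convex in $\theta$ for each $x$, and $(p,C)$-smooth in $x$ for each $\theta$.

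**(A2)** The function $\rho:\mathbb R\to\mathbb R$ is convex and nondecreasing, $\rho(0)=0$, $\rho(t)\ge t$ for all $t$, and its right derivative satisfies $\rho'\le L$.

**(A3)** $\mathbf E\{\rho'(Y_\theta-z+t)-\rho'(Y_\theta-z-t)\}\le L\cdot t$ for all $\theta\in\Theta$, $z\in\mathbb R$ and $t>0$.

The mean corresponds to $\rho(t)=t$, for which (A3) is trivial. The expected shortfall corresponds to $\rho(t)=t_+/(1-\alpha)$. If all $Y_\theta$ have densities bounded by $B$, then (A2) and (A3) hold with $L=2B/(1-\alpha)$.

An evaluation at $(\theta,x)$ returns $m(\theta,x)$ and, if $\theta$ is an interior point, a subgradient $\nabla m(\theta,x)$ of $m(\cdot,x)$. The choice of subgradient is Borel measurable and is part of the model. A procedure knows $\Theta,\rho,p,C$ and $L$, and may choose its evaluations adaptively and at random. It does not know $\mu$, but may draw independent copies of $X$ at no cost.

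Put $N=D+1$, $\omega=(\theta,z)$, $\Omega=\Theta\times[0,1]$ and

$$u(\omega,x)=m(\theta,x)-z,\qquad f(\omega)=z+\int\rho(u(\omega,x))\,\mu(dx).$$

By (A2), the minimum in (2) is attained in $[0,1]$, and $0\le R\le1$. The function $f$ is convex and continuous, and its minimum $f^*$ on $\Omega$ equals $\min_\Theta R$. So it suffices to minimize $f$.

We need two tools. The first is a search that uses only inexact function values.

**Lemma 1.** *Let $\Omega\subset\mathbb R^N$ be a convex body, $N\ge2$, $0<\eta\le V$ and $\lambda\ge\max\{1,\log(NV/\eta)\}$. Set*

$$A=4N^{3/2},\qquad I=\lceil4A^2\lambda\rceil,\qquad \gamma=1/(40AI).$$

*There is a search that asks for at most $4000N^6\lambda^2$ values and has the following property. Let $f:\Omega\to\mathbb R$ be convex and continuous, with minimum $f^*$ and $f\le f^*+V$. Suppose that, for some unknown $a\in\mathbb R$, every value $\hat f(\omega)$ supplied satisfies*

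$$|\hat f(\omega)-a-f(\omega)|\le\gamma\cdot(f(\omega)-f^*+\eta). \tag{3}$$

*Then the search returns a point $\omega_0$ and a basis $e_1,\dots,e_N$ such that the points $\omega_0\pm e_j$ are interior to $\Omega$, $f(\omega_0\pm e_j)\le f^*+18A\eta$ for all $j$, and all minimizers of $f$ lie in the ellipsoid*

$$\mathcal E=\Big\{\omega_0+\sum_j a_je_j:\ \sum_j a_j^2\le(4N)^2\Big\}.$$

Note that $\sum_j|a_j|\le A$ on $\mathcal E$.

The second tool is a random quadrature rule with positive weights. Let $\Pi$ be the space of polynomials of degree at most $k$ in each variable, and let $N_0=(k+1)^d$ be its dimension.

**Lemma 2.** *For every finitely supported probability measure $\nu$ on $\mathbb R^d$ there is a random probability measure $\nu'$ with at most $N_0$ atoms such that $\mathbf E\nu'=\nu$ and $\int\pi\,d\nu'=\int\pi\,d\nu$ for all $\pi\in\Pi$.*

We now fix the parameters:

$$r=\frac pd,\quad s=\min\Big\{\frac14,\frac r2\Big\},\quad\kappa=\frac{s}{1+2r+2s},\quad\Lambda=NL\log n,\quad M=\lceil n^{2+2r}\rceil .$$

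Lemma 1 will be used with $V=4L$ and $\lambda=(3+r)\log n$. Let $K_1$ and $K_2$ be the largest powers of $2^d$ with $K_1\le n^{1-\kappa}$ and $4N_0K_2\le n$. The *coarse* and the *fine* grid divide $[0,1]^d$ into $K_1$ and $K_2$ congruent cubes, respectively.

On these grids, piecewise interpolation from $\Pi$ approximates a $(p,C)$-smooth function uniformly within $\delta_i=c_5K_i^{-r}$ $(i=1,2)$. Let $\tilde u(\omega,\cdot)$ be the coarse interpolant of $u(\omega,\cdot)$. It costs $N_0K_1$ evaluations and satisfies $|\tilde u-u|\le\delta_1$. With constants $c_6,c_7$ chosen in the proof, put

$$\eta_1=\Lambda^{c_6}K_1^{-1/2-r},\qquad\eta_2=\Lambda^{c_7}K_1^{-1/2-r-s},\qquad\varepsilon=18A\eta_1,\qquad\Delta=11AN\delta_1.$$

Given a function $h$ and a known surrogate $\tilde h$, we estimate $\int h\,d\mu$ by

$$\mathcal I(h,\tilde h)=\frac1M\sum_{i=1}^M\tilde h(X_i')+\frac1{K_1}\sum_{i=1}^{K_1}(h-\tilde h)(X_i),$$

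using fresh copies $X_i',X_i$ of $X$ each time. The procedure has three stages.

*Stage 1 (localization).* Run the search of Lemma 1 on $\Omega$ with $\eta=\eta_1$ and the values

$$\hat f_1(\omega)=z+\mathcal I\big(\rho(u(\omega,\cdot)),\rho(\tilde u(\omega,\cdot))\big).$$

It returns $\omega_0=(\theta_0,z_0)$, vectors $e_j$ and an ellipsoid $\mathcal E$. Write $u_0=u(\omega_0,\cdot)$, $\tilde u_0=\tilde u(\omega_0,\cdot)$ and $g(x)=(\nabla m(\theta_0,x),-1)$. Define

$$\tilde J=\sum_{j=1}^N\big(\tilde u(\omega_0+e_j,\cdot)+\tilde u(\omega_0-e_j,\cdot)-2\tilde u_0\big),\qquad G=\{\tilde J\le5N\delta_1\},$$

and $w=\rho'(\tilde u_0-2\delta_1)\cdot I_G$. For the expected shortfall, the known weight $w$ selects inputs that are certainly in the tail and at which $m$ is almost affine in $\theta$.

*Stage 2 (one accurate subgradient).* Let $\mu_M$ be the empirical distribution of $M$ fresh copies of $X$. For each fine cube $Q$ put $W_Q=\int_Qw\,d\mu_M$, and let $W=\sum_QW_Q$. If $W_Q>0$, let $\nu_Q$ be the normalized restriction of $w\,d\mu_M$ to $Q$. Draw $n_Q=\lceil K_2W_Q/W\rceil$ independent measures $\nu_{Q,l}$ by applying Lemma 2 to $\nu_Q$. Then

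$$\hat g=\sum_{Q:\,W_Q>0}\frac{W_Q}{n_Q}\sum_{l=1}^{n_Q}\int g\,d\nu_{Q,l}$$

is an unbiased estimate of $\bar g=\int wg\,d\mu$.

*Stage 3 (corrected search).* For $\omega=\omega_0+\sum_ja_je_j$ in $\Omega_1=\Omega\cap\mathcal E$, write $u=u(\omega,\cdot)$ and $\tilde u=\tilde u(\omega,\cdot)$, and set

$$b=u-u_0-\langle g,\omega-\omega_0\rangle\ge0,\qquad\tilde\ell=\sum_ja_j\big(\tilde u(\omega_0+e_j,\cdot)-\tilde u_0\big),\qquad\tilde b=\tilde u-\tilde u_0-\tilde\ell,$$

$$h_\omega=\rho(u)-wu+wb,\qquad\tilde h_\omega=\rho(\tilde u)-w\tilde u+w\cdot(\tilde b-\Delta)_+.$$

Run the search on $\Omega_1$ with $\eta=\eta_2$ and the values

$$\hat f_2(\omega)=z+\mathcal I(h_\omega,\tilde h_\omega)+\langle\hat g,\omega-\omega_0\rangle .$$

Call the returned point $\omega'$. Put $\hat\omega=\omega'$ if $\hat f_1(\omega')\le\hat f_1(\omega_0)+2\varepsilon$, and $\hat\omega=\omega_0$ otherwise. The estimate $\hat\theta_n$ consists of the first $D$ coordinates of $\hat\omega$.

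A search that cannot be completed within its budget returns an arbitrary point of its domain. If this happens in Stage 1, that point is taken as $\hat\omega$.

**Theorem 1.** *Let $p>0$, let $\Theta\subset\mathbb R^D$ be a convex body, let $R$ be given by (2), and assume (A1)–(A3). If $n\ge(2DL)^{c_2}$, then the above procedure uses at most $n$ evaluations and satisfies*

$$\mathbf E R(\hat\theta_n)-\min_\Theta R\le c_1\cdot\sqrt D\cdot n^{-1/2-p/d}.$$

For the expected shortfall this bound cannot be improved, whatever the set of designs. Put $B_0=40d/\min\{C,1\}$.

**Theorem 2.** *Let $p>0$, let $\Theta\subset\mathbb R^D$ be a convex body, and let $R$ be given by (1) with $\alpha\in[0,1)$. There is a distribution $\mu$, depending only on $\alpha$ and $d$, with the following property. For $n\ge(2D)^{c_4}$ and every procedure with at most $n$ evaluations, even one that knows $\mu$, there is a model $m$ satisfying (A1) for which all $Y_\theta$ have densities bounded by $B_0$ and*

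$$\mathbf E R(\hat\theta_n)-\min_\Theta R\ge c_3\cdot\sqrt D\cdot n^{-1/2-p/d}.$$

**Corollary 1.** *Let $R$ be the expected shortfall (1), let $B\ge B_0$, and let $n\ge(4DB/(1-\alpha))^{\max\{c_2,c_4\}}$. Then*

$$c_3\sqrt D\,n^{-1/2-p/d}\le\inf_{\hat\theta_n}\sup_{(m,\mu)}\Big(\mathbf ER(\hat\theta_n)-\min_\Theta R\Big)\le c_1\sqrt D\,n^{-1/2-p/d}.$$

*The infimum is over all procedures with at most $n$ evaluations. The supremum is over all $(m,\mu)$ that satisfy (A1) and whose outcomes have densities bounded by $B$.*

**Remark 1.** Subgradients are used only at the single design $\theta_0$. All other designs together receive at most $\Lambda^cn^{1-\kappa}$ evaluations. The number of copies of $X$ is polynomial in $n$.

**Remark 2.** Stage 1 uses neither subgradients nor (A3). If it is run alone, with $K_1$ of order $n/\Lambda^c$, the first step of the proof below gives an expected excess risk of at most $\Lambda^{c'}n^{-1/2-p/d}$, for a larger constant $c'$. So the exponent of $n$ needs only function values, (A1) and (A2). Subgradients and (A3) serve to reduce $\Lambda^{c'}$ to $\sqrt D$.

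**Remark 3.** The exponent $c_2$ produced by the proof is large, and we do not determine the best one. Some condition on $n$ is necessary. Even for the mean of a model that does not depend on $x$, a number of evaluations that is a small multiple of $D$ leaves an error of constant order on the cube (Braun, Guzmán and Pokutta (2017)). We count evaluations only, not arithmetic operations. Optimality is claimed for (1), not for every $\rho$ in (2).

## 3 Proof of Theorem 1

We first prove the two lemmas.

**Proof of Lemma 1.** Put $\psi=f-f^*+\eta$ and $\hat\psi=\hat f-a-f^*+\eta$. Then (3) reads $|\hat\psi-\psi|\le\gamma\psi$. The search uses only differences of values of $\hat\psi$, which it can observe.

The search maintains an ellipsoid containing $\mathcal K=\{\psi\le2\eta\}$. By John's theorem, it can start with one that contains $\Omega$ and has volume at most $N^N\mathrm{vol}(\Omega)$. In each round, choose coordinates in which the current ellipsoid is the unit ball. The round either stops the search or finds a unit vector $v$ with

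$$\langle\omega,v\rangle\le1/(2N)\quad\text{for all }\omega\in\mathcal K. \tag{4}$$

The corresponding part of the unit ball lies in an ellipsoid whose volume is smaller by the factor

$$\Big(1+\frac{3}{4(N^2-1)}\Big)^{(N-1)/2}\Big(1-\frac1{2(N+1)}\Big)\le e^{-1/(12N)}$$

(Grötschel, Lovász and Schrijver (1988), Section 3.3). This is the next ellipsoid. By convexity, $\mathcal K$ contains a homothetic copy of $\Omega$ with ratio $\eta/V$. Hence there are at most $12N^2\lambda+1$ rounds.

We now describe a round. If the closed ball of radius $1/(2N)$ around $0$ is not contained in the interior of $\Omega$, a separating hyperplane gives (4). Otherwise let $e_j$ be the coordinate vectors scaled to length $1/(4N)$, and put

$$\Psi=\max_{j,\pm}\psi(\pm e_j),\qquad H=\max_{j,\pm}\hat\psi(\pm e_j)-\hat\psi(0).$$

If $\omega^*$ is a minimizer, then $-\omega^*/A$ lies in the convex hull of the $\pm e_j$. Therefore $\psi(0)\le(A\Psi+\eta)/(A+1)$. Also $H\ge\Psi-\psi(0)-2\gamma\Psi$ and $4\gamma\le1/(A+1)$. Together these give

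$$\Psi\le2(A+1)H+2\eta .$$

If $H\le8\eta$, then $\Psi\le18A\eta$, and we stop and return the center and the $e_j$.

Suppose that $H>8\eta$, so that $\Psi\le3AH$. Define the thresholds $\tau_i=\hat\psi(0)+H-iH/(2I)$. For $0<\tau\le\tau_0$ we have $\gamma\tau\le4\gamma AH=H/(10I)$, and therefore

$$\hat\psi(y)\ge\tau\ \Rightarrow\ \psi(y)\ge\tau-\frac H{5I},\qquad\hat\psi(y)\le\tau\ \Rightarrow\ \psi(y)\le\tau+\frac H{5I}. \tag{5}$$

Let $y_0$ be a point $\pm e_j$ with $\hat\psi(y_0)=\tau_0$. Suppose that $y_i$ with $\hat\psi(y_i)\ge\tau_i$ has been found, where $i\le I$. By (5),

$$\psi(y_i)\ge\psi(0)+H/4>\psi(0)+\eta. \tag{6}$$

In particular $y_i\ne0$. If $i<I$, complete $v=y_i/\|y_i\|$ to an orthonormal basis by $v_1,\dots,v_{N-1}$, and ask for the values at the points

$$(1-A^{-2})\,y_i\pm A^{-1}\|y_i\|\,v_j\qquad(j=1,\dots,N-1). \tag{7}$$

If one of them has $\hat\psi\ge\tau_{i+1}$, call it $y_{i+1}$ and continue. Then $\|y_{i+1}\|^2\le(1-A^{-2}/2)\|y_i\|^2$.

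The index $I$ is never reached. Otherwise $\|y_I\|\le e^{-\lambda}/(4N)$, and convexity would give $\psi(y_I)-\psi(0)\le2N\|y_I\|V\le\eta/2$, contradicting (6). So for some $i<I$ all points (7) have $\hat\psi<\tau_{i+1}$. By (5), they all have $\psi<\psi(y_i)$.

Let $\omega\in\Omega$ satisfy $\|\omega\|\le1$ and $\langle\omega,v\rangle>1/(2N)$. Write $\omega-y_i=tv+\sum_ja_jv_j$. Then $t\ge1/(4N)$ and $\sum_j|a_j|\le\sqrt N\le At$. Consequently

$$y'=y_i-\frac{\|y_i\|}{A^2t}(\omega-y_i)$$

lies in the convex hull of the points (7), so $\psi(y')<\psi(y_i)$. Since $y_i$ lies between $y'$ and $\omega$, we get $\psi(\omega)>\psi(y_i)>2\eta$. This proves (4). Each round asks for at most $4NI$ values, which gives the stated total. $\square$

**Proof of Lemma 2.** Consider the probability measures on the support of $\nu$ that integrate $\Pi$ as $\nu$ does. They form a polytope defined by nonnegativity and $N_0$ linear equations, so its vertices have at most $N_0$ atoms. Write $\nu$ as a convex combination of vertices, and draw a vertex with the corresponding probabilities. $\square$

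**Proof of Theorem 1.** We write $a\lesssim b$ if $a\le\Lambda^cb$. Thus $A,L,\lambda,1/\gamma\lesssim1$, and $M^{-1/2}\le K_1^{-1-r}$. The constants are chosen in the order $c_6$, $c_7$, $c_2$. Since $n\ge(2DL)^{c_2}$, the last choice makes each power of $\Lambda$ that occurs smaller than any prescribed positive power of $n$. In particular we may assume that

$$K_1\le K_2,\quad\varepsilon\le\delta_1\le1,\quad A\varepsilon\le1,\quad18A\eta_2\le\varepsilon/4,\quad4NL\le n. \tag{8}$$

The requirements of Lemma 1 on $\eta$, $V$ and $\lambda$ then hold for both searches.

*In the first step* we bound the cost and analyze Stage 1. The number of uses of $\mathcal I$ is $\lesssim1$, and each needs at most $(N_0+2)K_1$ evaluations. The function $w$ needs $(2N+1)N_0K_1$ evaluations. These add up to $\lesssim n^{1-\kappa}$, hence to at most $n/2$. Stage 2 needs at most $N_0\sum_Qn_Q\le2N_0K_2\le n/2$ evaluations.

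By the inequalities of Bernstein and Hoeffding, each use of $\mathcal I$ satisfies

$$\Big|\mathcal I(h,\tilde h)-\int h\,d\mu\Big|\le\sqrt{\frac{2\lambda\|h-\tilde h\|_\infty\|h-\tilde h\|_1}{K_1}}+\frac{2\lambda\|h-\tilde h\|_\infty}{K_1}+\|\tilde h\|_\infty\sqrt{\frac{2\lambda}M} \tag{9}$$

with conditional probability at least $1-4e^{-\lambda}$, given the past. Let $\mathcal A$ be the event that (9) holds for all uses. Then $\mathbf P(\mathcal A^c)\le4n^{-2-r}$.

Since $|\rho(u)-\rho(\tilde u)|\le L\delta_1$, inequality (9) gives $|\hat f_1-f|\lesssim K_1^{-1/2-r}$. We choose $c_6$ so that this bound becomes

$$|\hat f_1(\omega)-f(\omega)|\le\gamma\eta_1\le\varepsilon/2. \tag{10}$$

The oscillation of $f$ is at most $3L$. So if (9) holds throughout Stage 1, Lemma 1 shows that $\Omega_1$ contains a minimizer $\omega^*$ of $f$, and that

$$\Omega_2=\{\omega\in\Omega_1:f(\omega)\le f^*+\varepsilon\}$$

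contains the points $\omega_0\pm e_j$, and hence $\omega_0$. In the next three steps we condition on such an outcome of Stage 1.

*In the second step* we show that the model is almost affine wherever it matters. For $\omega\in\Omega_1$ put

$$\varrho=\rho(u)-\rho(u_0)-\rho'(u_0)(u-u_0)\ge0,\qquad\beta(\omega)=\int\big(\rho'(u_0)\,b+\varrho\big)\,d\mu\ge0.$$

Then $f(\omega)-f(\omega_0)-\beta(\omega)$ is a linear function of $\omega-\omega_0$.

Let $F$ be the sum of $f$ and any linear function, and suppose that $F(\omega_0\pm e_j)\le F(\omega_0)+\varepsilon'$ for all $j$. The linear function $F(\omega)-F(\omega_0)-\beta(\omega)$ of $\omega-\omega_0$ is at most $\varepsilon'$ at all $\pm e_j$. So its absolute value on $\Omega_1$ is at most $A\varepsilon'$, and

$$\beta(\omega)\le F(\omega)-F(\omega_0)+A\varepsilon'\qquad(\omega\in\Omega_1). \tag{11}$$

For $F=f$ this gives $\beta\le(A+1)\varepsilon$ on $\Omega_2$. Moreover, $\beta(\omega_0+e_j)+\beta(\omega_0-e_j)\le2\varepsilon$, because the linear terms cancel.

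Define $J$ like $\tilde J$, with $u$ in place of $\tilde u$. Then $J$ is the sum of the $2N$ nonnegative functions $b$ belonging to the points $\omega_0\pm e_j$. Hence $\int\rho'(u_0)J\,d\mu\le2N\varepsilon$. Since $|J-\tilde J|\le4N\delta_1$, we have $J\le9N\delta_1$ on $G$ and $J>N\delta_1$ outside $G$. Therefore $\int_{G^c}\rho'(u_0)\,d\mu\le2\varepsilon/\delta_1$.

The weight satisfies $\rho'(u_0-3\delta_1)I_G\le w\le\rho'(u_0-\delta_1)$. With (A3) we conclude that

$$0\le w\le\rho'(u_0),\qquad\int(\rho'(u_0)-w)\,d\mu\le3L\delta_1+2\varepsilon/\delta_1. \tag{12}$$

Next, $z_0$ is almost optimal for $\theta_0$. The formula for $f$ makes sense for every real $z$, and by (2) its values are at least $f^*$. Thus

$$-\varepsilon\le f(\theta_0,z_0+\delta_1)-f(\omega_0)\le\delta_1\Big(1-\int\rho'(u_0-\delta_1)\,d\mu\Big),$$

and (8) yields

$$\int w\,d\mu\le2. \tag{13}$$

Finally, on $G$ the function $\langle g,e_j\rangle$ differs from $\tilde u(\omega_0+e_j,\cdot)-\tilde u_0$ by at most $J+2\delta_1\le10N\delta_1$. Hence, for $\omega\in\Omega_1$,

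$$|\langle g,\omega-\omega_0\rangle-\tilde\ell|\le\Delta\quad\text{and}\quad|b-\tilde b|\le\Delta\qquad\text{on }G. \tag{14}$$

Since $|u|\le1$, the subgradient inequality also gives $|\langle g,e_j\rangle|\le2$ everywhere. So $|\langle g,\omega-\omega_0\rangle|\le2A$ and $b\le2A+2$.

*In the third step* we bound the error of Stage 2. Put $\zeta(\omega)=\langle\hat g-\bar g,\omega-\omega_0\rangle$ and $\zeta^*=\sup_{\Omega_2}|\zeta|$. We claim that

$$\mathbf E\zeta^*\le c\sqrt N\,n^{-1/2-r}+\Lambda^cK_1^{-1/2-r-s}. \tag{15}$$

Fix $\omega\in\Omega_2$ and a fine cube $Q$ with $W_Q>0$. Let $\nu'$ be one of the measures $\nu_{Q,l}$, and put

$$\xi=\int\langle g,\omega-\omega_0\rangle\,d(\nu'-\nu_Q).$$

We bound $\xi$ in two ways. Both measures are supported in $G\cap Q$, and $\tilde\ell$ agrees on $Q$ with an element of $\Pi$. So (14) gives $|\xi|\le2\Delta$. On the other hand, $\langle g,\omega-\omega_0\rangle=u-u_0-b$, and on $Q$ the function $u-u_0$ is within $2\delta_2$ of an element of $\Pi$. So

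$$|\xi|\le4\delta_2+\int b\,d(\nu'+\nu_Q).$$

Distinguishing the cases $|\xi|\le8\delta_2$ and $|\xi|>8\delta_2$, we obtain

$$\xi^2\le64\delta_2^2+4\Delta\int b\,d(\nu'+\nu_Q).$$

Given $\mu_M$, the variables $\xi$ are independent and centered, $\mathbf E\nu'=\nu_Q$, and $W_Q/n_Q\le W/K_2$. Therefore

$$\mathbf{Var}\{\zeta(\omega)\mid\mu_M\}\le\frac W{K_2}\Big(64\delta_2^2W+8\Delta\int wb\,d\mu_M\Big).$$

We have $W\le L$, and $\mathbf EW^2\le4+L^2/M\le5$ by (13). By (12), $\int wb\,d\mu\le\beta(\omega)\le(A+1)\varepsilon$. Adding the variance of the conditional mean gives

$$\mathbf E\zeta(\omega)^2\le\sigma^2:=\frac{320\,\delta_2^2}{K_2}+\frac{8L\Delta(A+1)\varepsilon}{K_2}+\frac{4A^2L^2}M\qquad(\omega\in\Omega_2).$$

The last two terms are $\lesssim K_1^{-3/2-2r}\le K_1^{-1-2r-2s}$.

Let $\Sigma$ be the covariance matrix of $Z=\hat g-\bar g$, and let $\Sigma^+$ be its pseudoinverse. Almost surely $Z$ lies in the range of $\Sigma$. By the Cauchy-Schwarz inequality, for all $\omega\in\Omega_2$,

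$$\zeta(\omega)^2\le(Z^T\Sigma^+Z)\cdot(\omega-\omega_0)^T\Sigma(\omega-\omega_0)\le\sigma^2\,Z^T\Sigma^+Z.$$

Since $\mathbf E\,Z^T\Sigma^+Z\le N$, we get $\mathbf E\zeta^*\le\sqrt N\sigma$. This proves (15).

*In the fourth step* we show that, on $\mathcal A\cap\{\zeta^*\le\varepsilon/4\}$, the values $\hat f_2$ satisfy (3) with $\eta=\eta_2$ for the convex function $F=f+\zeta$ on $\Omega_1$.

We have $h_\omega=\rho(u)-wu_0-w\langle g,\omega-\omega_0\rangle$. With $a=-\int wu_0\,d\mu$ this gives

$$\hat f_2(\omega)-a-F(\omega)=\mathcal I(h_\omega,\tilde h_\omega)-\int h_\omega\,d\mu. \tag{16}$$

Write $h_\omega-\tilde h_\omega=T_1+T_2$, where

$$T_1=\int_{\tilde u}^u(\rho'(t)-w)\,dt,\qquad T_2=w\cdot\big(b-(\tilde b-\Delta)_+\big).$$

By (14), $0\le T_2\le w\cdot\min\{b,2\Delta\}$. Also $|T_1|\le L\delta_1$. To bound $\|T_1\|_1$, apply the subgradient inequality for $\rho$ first at $u\mp\delta_1$ and then at $u_0$. This gives

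$$\varrho\ge\delta_1\big(\rho'(u-\delta_1)-\rho'(u_0)\big)\quad\text{and}\quad\varrho\ge\delta_1\big(\rho'(u_0)-\rho'(u+\delta_1)\big).$$

As $\rho'$ is nondecreasing, it follows for $|t-u|\le\delta_1$ that

$$|\rho'(t)-w|\le\rho'(u+\delta_1)-\rho'(u-\delta_1)+\varrho/\delta_1+\rho'(u_0)-w.$$

Using (A3) and (12), we arrive at

$$\|h_\omega-\tilde h_\omega\|_\infty\le3L\Delta,\qquad\|h_\omega-\tilde h_\omega\|_1\le4L\delta_1^2+2\varepsilon+\beta(\omega). \tag{17}$$

Furthermore $\|\tilde h_\omega\|_\infty\lesssim1$.

Put $\Gamma=F(\omega)-\min_{\Omega_1}F$. Since $\zeta^*\le\varepsilon/4$, we can apply (11) with $\varepsilon'=2\varepsilon$, which gives $\beta(\omega)\le\Gamma+2A\varepsilon$. By (9) and (17), the absolute value of (16) is

$$\lesssim\sqrt{\frac{\delta_1(\delta_1^2+\varepsilon+\Gamma)}{K_1}}+K_1^{-1-r}\lesssim\sqrt{\Gamma\cdot K_1^{-1-r}}+K_1^{-1/2-r-s}.$$

Now

$$\Lambda^c\sqrt{\Gamma K_1^{-1-r}}\le\gamma\Gamma+\gamma^{-1}\Lambda^{2c}K_1^{-1-r}.$$

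So for $c_7$ large enough, (16) is at most $\gamma(\Gamma+\eta_2)$ in absolute value, as claimed. In addition, $|\zeta|\le A\zeta^*\le1/4$ on $\Omega_1$, so the oscillation of $F$ is at most $4L$.

*In the fifth and last step* we show that on $\mathcal A$

$$f(\hat\omega)-f^*\le16\,\zeta^*+18A\eta_2. \tag{18}$$

By (10), the final comparison guarantees $f(\hat\omega)\le f^*+4\varepsilon$. This proves (18) if $\zeta^*>\varepsilon/4$.

Let $\zeta^*\le\varepsilon/4$. By the fourth step and Lemma 1, $F(\omega')\le F(\omega^*)+18A\eta_2$. By convexity, the same bound holds on the whole segment from $\omega^*$ to $\omega'$. Every point of this segment that belongs to $\Omega_2$ therefore satisfies

$$f-f^*\le2\zeta^*+18A\eta_2\le3\varepsilon/4 .$$

Since $f$ is continuous, the segment cannot leave $\Omega_2$, and this bound holds at $\omega'$. By (10), $\omega'$ is accepted in the final comparison, and (18) follows.

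The excess risk of $\hat\theta_n$ is at most $\min\{1,f(\hat\omega)-f^*\}$. By the choice of $\kappa$, we have $K_1^{-1/2-r-s}\le c\,n^{-1/2-r-s/2}$. Combining (15) and (18) yields

$$\mathbf ER(\hat\theta_n)-\min_\Theta R\le c\sqrt N\,n^{-1/2-r}+\Lambda^cn^{-1/2-r-s/2}+4n^{-2-r}.$$

For $c_2$ large enough, $\Lambda^c\le n^{s/2}$. Since $N\le2D$, the theorem follows. $\square$

## 4 Proof of Theorem 2

The problem is invariant under affine changes of $\theta$. By John's theorem we may therefore assume that $[-1,1]^D\subseteq\Theta\subseteq\{\|\theta\|\le D^{3/2}\}$. Let $\mu$ be the mixture of the uniform distributions on $U_0=[0,1/4]^d$ and $U_1=[1/2,1]^d$, with weights $\alpha$ and $1-\alpha$.

*In the first step* we define a family of models. Let $K$ be the smallest power of $2^d$ with $K\ge24n$. Divide $U_1$ into $K$ cubes of side $h=K^{-1/d}/2$. Assign to the $i$-th cube a coordinate $j(i)\in\{1,\dots,D\}$ such that each coordinate receives at least $K/(2D)$ cubes.

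If $p\ge1$, let $\varphi\not\equiv0$ be infinitely differentiable, with values in $[0,1]$ and support in $(0,1)^d$. If $p<1$, let $\varphi(x)$ be twice the distance from $x$ to the complement of $(0,1)^d$. Let $\varphi_i$ be $\varphi$ shifted and scaled to the $i$-th cube.

Put $c_0=\min\{C,1\}/2$, $\delta=c_8h^p$ and $\chi(t)=\max\{-1,\min\{t,1\}\}$. For $\xi\in\{-1,1\}^K$ define

$$m_\xi(\theta,x)=c_0x_1+\delta\sum_{i=1}^K\big(2+\xi_i\,\chi(\theta_{j(i)})\big)\varphi_i(x)+\delta\sum_{j=1}^D(|\theta_j|-1)_+ .$$

For $|a|\le1$, the function $a\chi(t)+(|t|-1)_+$ has successive slopes $-1,a,1$ and is therefore convex. At each $x$ at most one $\varphi_i$ is nonzero. Hence $m_\xi(\cdot,x)$ is a sum of convex functions of single coordinates, and we take its right partial derivatives as the subgradient.

For $c_8$ small enough, $m_\xi(\theta,\cdot)$ is $(p,C)$-smooth. For $c_4$ large enough, $\delta\cdot(3+D^2)\le1/2$, which gives $0\le m_\xi\le1$. Thus (A1) holds.

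*In the second step* we bound the density of $Y_\theta$. Given $X\in U_0$, it is at most $4/c_0$.

If $p\ge1$ and $c_8$ is small, then $\partial m_\xi/\partial x_1\ge c_0/2$. So the bound $4/c_0$ also holds given $X\in U_1$.

Let $p<1$. For $c_4$ large we have $\delta/h\ge c_0$. Each cube consists of $2d$ pyramids. On each pyramid, $m_\xi(\theta,\cdot)$ is affine and has a partial derivative of absolute value at least $2\delta/h-c_0\ge\delta/h$. Given that $X$ lies in a particular cube, the density of $Y_\theta$ is therefore at most $2d/\delta$.

The cubes on which a prescribed value is attained lie in a slab of width at most $3\delta/c_0+2h\le5\delta/c_0$ in the direction of $x_1$. Given $X\in U_1$, this slab has probability at most $10\delta/c_0$. In all cases, the density of $Y_\theta$ is at most $20d/c_0=B_0$.

*In the third step* we bound the average excess risk from below. The values of $m_\xi(\theta,\cdot)$ on $U_1$ exceed those on $U_0$. So the expected shortfall is the conditional mean given $X\in U_1$:

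$$R(\theta)=\text{const}+\frac{\delta\bar\varphi}K\sum_{j=1}^D\chi(\theta_j)S_j+\delta\sum_{j=1}^D(|\theta_j|-1)_+,$$

where $\bar\varphi=\int\varphi(x)\,dx$ and $S_j=\sum_{i:\,j(i)=j}\xi_i$. Comparing with a vertex of $[-1,1]^D$ gives

$$R(\hat\theta_n)-\min_\Theta R\ge\frac{\delta\bar\varphi}K\sum_{j=1}^D\big(|S_j|+\chi(\hat\theta_{n,j})S_j\big). \tag{19}$$

Let the signs $\xi_i$ be independent and uniformly distributed. By Hölder's inequality,

$$\mathbf E|S_j|\ge\frac{(\mathbf ES_j^2)^{3/2}}{(\mathbf ES_j^4)^{1/2}}\ge\sqrt{\frac{K}{6D}} .$$

Each evaluation depends on at most one sign, and we reveal this sign to the procedure. Let $S_j'$ be the sum of the revealed signs with $j(i)=j$. Given the past, each newly revealed sign is uniformly distributed. Hence $\sum_j\mathbf E(S_j')^2\le n$, and $S_j'$ is the conditional expectation of $S_j$ given everything the procedure has seen. It follows that

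$$\mathbf E\sum_j\chi(\hat\theta_{n,j})S_j\ge-\sum_j\mathbf E|S_j'|\ge-\sqrt{Dn}\ge-\sqrt{DK/24}.$$

Since $\sqrt{DK/6}-\sqrt{DK/24}=\sqrt{DK/24}$, the expectation of the right-hand side of (19) is at least

$$\delta\bar\varphi\sqrt{\frac{D}{24K}}\ge c_3\sqrt D\,n^{-1/2-p/d}.$$

So this bound holds for at least one $\xi$. $\square$
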